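\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\title{A note on slow proposals and high acceptance rates in Metropolis--Hastings algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Liu, Zhou and Livingstone, by which a Metropolis--Hastings chain that rejects rarely enough in the tails cannot be geometrically ergodic unless its proposal is. Their argument identifies geometric ergodicity of the proposal with a drift condition at infinity. With the hypothesis read in that way, we prove the theorem in a few lines from the definitions, using no regularity assumptions and no Markov chain theory. With the hypothesis read literally, we show by a counterexample that the theorem is false. We then prove the literal statement under an added local boundedness condition, using only Harris' ergodic theorem.
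\end{abstract}

\section{Introduction}

The Metropolis--Hastings algorithm turns a proposal kernel $Q$ into a kernel $P$ with a prescribed invariant distribution $\pi$ by rejecting some of the proposed moves. Rejections can change the long-run behaviour completely. A random walk has no equilibrium, for example, yet its Metropolised version often converges geometrically fast when $\pi$ has light tails \cite{RT96}.

It is natural to ask whether this can still happen when rejections are rare far from the origin. For chains of random walk type, obstructions to geometric ergodicity are given in \cite{JT03}. General proposals are treated by Liu, Zhou and Livingstone \cite[Theorem 2.2]{LZL26}. They state that, under mild regularity conditions, $P$ is not geometrically ergodic if $Q$ is not and the rejected moves are negligible at infinity in a weighted sense. (Inheritance of a spectral gap in the other direction, from $Q$ to $P$, is studied in \cite{KR26}.)

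The argument in \cite{LZL26}, which is the only one we know of, first shows that $P$ is a $T$-chain, irreducible and aperiodic. Two theorems of \cite{MT} then make compact sets small, and a result of \cite{RT96} is invoked to equate geometric ergodicity with a drift condition at infinity. Finally this equivalence is applied to both $P$ and $Q$, and their drifts are compared.

In Section \ref{sec:main} we give a shorter route, and also a correction. The equivalence can fail for $Q$, and \emph{the theorem is false as printed} (Proposition \ref{prop:counter}). We therefore prove it with each of two repairs. Theorem \ref{thm:main}(a) takes the hypothesis on $Q$ in the drift form in which \cite{LZL26} uses it. It dispenses with the regularity conditions, and its proof cites nothing. Theorem \ref{thm:main}(b) keeps the printed hypothesis and adds a bound on the rejected moves from compact sets. Its proof cites only Harris' theorem. Neither proof involves $T$-chains, petite sets, or a verification of irreducibility or aperiodicity.

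\section{Metropolis--Hastings \& its proposal chain}
\label{sec:main}

We work on $\mathbb{R}^d$ and take all functions to be Borel. Let $\alpha(x,y)$ be the acceptance probability, which in terms of densities is $\min\{1,\pi(y)q(y,x)/(\pi(x)q(x,y))\}$, and is $0$ when the denominator vanishes. The rejected part of the proposal and the Metropolis--Hastings kernel are
\[
R(x,dy):=(1-\alpha(x,y))Q(x,dy),\qquad
P(x,dy):=\alpha(x,y)Q(x,dy)+R(x,\mathbb{R}^d)\delta_x(dy).
\]
Writing $I$ for the identity kernel, we read off two inequalities between kernels,
\begin{equation}
\label{eq:two}
Q\le P+R,\qquad P\le I+Q.
\end{equation}
The first will give $Q$ a drift condition and the second will give it small sets.

Given $V:\mathbb{R}^d\to[1,\infty)$, a Markov kernel $K$ is \emph{$V$-geometrically ergodic} if it has an invariant probability measure $\mu$ with $\mu(V):=\int V\,d\mu<\infty$, and there are $M<\infty$ and $\rho\in(0,1)$ such that
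\begin{equation}
\label{eq:ge}
\|K^n(x,\cdot)-\mu\|_V:=\sup_{|g|\le V}|K^ng(x)-\mu(g)|\le MV(x)\rho^n
\end{equation}
for every $x$ and every $n\ge1$. It is \emph{geometrically ergodic} if this holds for some $V$. This is the notion used in \cite{LZL26}, with the customary integrability of $V$ made explicit. When $K=P$ the limit $\mu$ must be $\pi$, since $\pi$ is invariant.

The high-acceptance condition of \cite{LZL26} reads, in our notation,
\begin{equation}
\label{eq:high}
\lim_{\|x\|\to\infty}\frac{RV(x)}{V(x)}=0
\quad\text{for every $\pi$-integrable }V:\mathbb{R}^d\to[1,\infty).
\end{equation}
The only regularity that we will need is the following.

\begin{assumption}
\label{ass:q}
The kernel $Q$ has a Lebesgue density $q(x,y)$ that is lower semicontinuous in each variable separately. Moreover $q>0$ on $B\times B$ for some closed ball $B$ of positive radius with $\pi(B)>0$.
\end{assumption}

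This is weaker than Assumption 2.1 of \cite{LZL26}. That assumption asks for the same semicontinuity of $q$, for $q(x,y)>0$ whenever $\|x-y\|$ is at most some $\delta_q>0$, and for an upper semicontinuous density of $\pi$ that is locally bounded away from $0$ and $\infty$. Any closed ball of diameter $\delta_q$ then serves as $B$.

A set $S$ is \emph{small} for $K$ if there are $N\ge1$ and a non-zero measure $\nu$ such that $K^N(x,\cdot)\ge\nu$ for all $x\in S$. We use the following standard result, which has a short elementary proof \cite{HM11}.

\begin{proposition}[Harris' theorem]
\label{prop:harris}
Let $K$ be a Markov kernel and let $W:\mathbb{R}^d\to[1,\infty)$ satisfy $KW\le\gamma W+b$ for some $\gamma\in(0,1)$ and $b<\infty$. If every sublevel set $\{W\le L\}$ is small for $K$, then $K$ is $W$-geometrically ergodic.
\end{proposition}

\begin{proof}
The case $N=1$ is in \cite{HM11}. The routine reduction to it is recalled in Appendix \ref{app:proofs}.
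\end{proof}

Theorem 2.2 of \cite{LZL26} asserts that $P$ is not geometrically ergodic whenever the regularity assumption of that paper holds, \eqref{eq:high} holds, and $Q$ is not geometrically ergodic. The last hypothesis enters the proof there only through condition (a) below.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:high} holds, together with one of the following.
\begin{enumerate}
\item[(a)] Every $W:\mathbb{R}^d\to[1,\infty)$ satisfies $\limsup_{\|x\|\to\infty}QW(x)/W(x)\ge1$.
\item[(b)] $Q$ is not geometrically ergodic, Assumption \ref{ass:q} holds, and for each $V$ in \eqref{eq:high} the function $RV$ is bounded on compact sets.
\end{enumerate}
Then $P$ is not geometrically ergodic.
\end{theorem}

\begin{proof}
Suppose that $P$ satisfies \eqref{eq:ge}. We may assume that $V\ge4\pi(V)$ outside some ball. To arrange this, add $a:=4(\pi(V)+1)$ to $V$ outside a ball whose complement has $\pi$-measure at most $1/a$. The new function has integral at most $a/4$. It lies between $V$ and $(1+a)V$, so it satisfies \eqref{eq:ge} with a larger $M$.

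\medskip\noindent
(a) By \eqref{eq:ge} we have $P^kV\le\pi(V)+M\rho^kV$ for $k\ge1$. Choose $m\ge1$ with $M\rho^m\le1/2$ and set
\[
W:=V+PV+\dots+P^{m-1}V,
\]
so that $V\le W\le cV$ for some constant $c$. Since $PW=W-V+P^mV$, the first inequality in \eqref{eq:two} gives
\begin{equation}
\label{eq:drift}
QW\le PW+RW\le W-\tfrac12V+\pi(V)+cRV.
\end{equation}
Outside a large enough ball, $\pi(V)\le V/4$ and, by \eqref{eq:high}, $cRV\le V/8$. At such points $QW\le W-V/8\le\gamma W$, where $\gamma:=1-1/(8c)<1$. This contradicts (a).

\medskip\noindent
(b) Now $RV$ is bounded inside that ball, so \eqref{eq:drift} gives $QW\le\gamma W+b$ everywhere, for some $b<\infty$. By Proposition \ref{prop:harris}, we contradict (b) once we show that each set $\{W\le L\}$ is small for $Q$.

For $j\ge2$ the kernel $Q^j$ has density
\[
q_j(x,y)=\int q(x,z_1)\cdots q(z_{j-1},y)\,dz_1\cdots dz_{j-1}.
\]
As $x$ and $y$ occur in different factors, the integrand is jointly lower semicontinuous in $(x,y)$. By Fatou's lemma so is $q_j$. It is positive on the compact set $B\times B$, and hence bounded below there by a constant $c_j>0$.

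Choose $n\ge1$ with $ML\rho^n\le\pi(B)/2$. If $W(x)\le L$ then $V(x)\le L$, so \eqref{eq:ge} and the second inequality in \eqref{eq:two} give
\[
\tfrac12\pi(B)\le P^n(x,B)\le\sum_{k=0}^n\binom nk Q^k(x,B).
\]
Thus $Q^k(x,B)\ge2^{-n-1}\pi(B)$ for some $k\le n$, which may depend on $x$. Taking $j=n+2-k$ further steps from $B$, we find that for every Borel set $A$
\[
Q^{n+2}(x,A)\ge2^{-n-1}\pi(B)\Big(\min_{2\le j\le n+2}c_j\Big)\operatorname{Leb}(A\cap B).
\]
The right-hand side does not depend on $x$, so $\{W\le L\}$ is small.
\end{proof}

\begin{remark}
The comparison of $QW$ with $PW$ in \eqref{eq:drift} is the one made in \cite{LZL26}, where Fatou's lemma is also used to obtain semicontinuity in one variable. Passing a drift function to a nearby kernel is common in perturbation theory \cite{RRS98,MLR16}, and building one from a finite sum of iterates is classical \cite[Chapter 16]{MT}. The saving here comes from reading both the drift and the small sets of $Q$ off the assumed convergence of $P$, so that nothing topological has to be proved about $P$.
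\end{remark}

\begin{remark}
The proof uses the conditions on $RV$ only for the function $V$ in \eqref{eq:ge}, and it uses neither reversibility nor the formula for $\alpha$. Under Assumption \ref{ass:q} it therefore shows the following for any acceptance rule that leaves $\pi$ invariant. If $P$ is $V$-geometrically ergodic, and $RV$ is locally bounded and $o(V)$ at infinity, then $Q$ is $V$-geometrically ergodic.
\end{remark}

\begin{remark}
The added condition in (b) holds if for each compact $C$ there is a constant $M_C$ with $q(x,y)\le M_C\pi(y)$ for all $x\in C$ and all $y$, because then $RV\le M_C\pi(V)$ on $C$. Suppose, for instance, that $\pi$ is locally bounded away from zero with $-\log\pi(y)=o(\|y\|^2)$, and that $Q(x,\cdot)$ is a non-degenerate Gaussian whose mean and covariance are continuous in $x$. Then such constants exist, and the theorem of \cite{LZL26} holds as printed.
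\end{remark}

The next result shows that the added condition cannot simply be dropped, even if no proposal is ever rejected in the tails.

\begin{proposition}
\label{prop:counter}
On $\mathbb{R}$ let $\pi=N(0,1)$, let $p(x,\cdot)$ be the density of $N(x/2,3/4)$, and set
\[
q(x,y):=(1-\varepsilon(x))p(x,y)+\varepsilon(x)h(y),
\]
where
\[
\varepsilon(x):=\max(0,1-|x|),\qquad h(y):=\frac{1}{2(e+|y|)\log^2(e+|y|)}.
\]
Then
\begin{enumerate}
\item[(i)] there is an $x_0$ such that $\alpha(x,y)=1$ for all $|x|\ge x_0$ and all $y$;
\item[(ii)] $P$ is geometrically ergodic;
\item[(iii)] $Q$ has no invariant probability measure.
\end{enumerate}
\end{proposition}

\begin{proof}
The three claims are verified in Appendix \ref{app:proofs}.
\end{proof}

Here $\pi$ and $q$ are positive and continuous, so the regularity assumption of \cite{LZL26} holds. By (i), $RV(x)=0$ for $|x|\ge x_0$ and every $V$, which gives \eqref{eq:high}. By (iii), $Q$ is not geometrically ergodic, whether the limit is required to be $\pi$ or not. All hypotheses of \cite[Theorem 2.2]{LZL26} are therefore met, while (ii) contradicts its conclusion.

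The construction adapts \cite[Proposition 2.5]{LZL26}, which also mixes an autoregression with long jumps that the algorithm rejects. The difference is that our jumps start inside $[-1,1]$, where a condition at infinity cannot detect them. After a jump to $y$ the proposal chain needs about $\log_2|y|$ steps to return, and this has infinite mean under $h$.

The example also locates the gap in \cite{LZL26}, which is the application of Proposition 2.1(ii) of that paper to $Q$. For $V(x)=1+x^2$ we have $QV(x)/V(x)\to1/4$ as $|x|\to\infty$, but $QV=\infty$ on $(-1,1)$. For a general kernel, drift at infinity has to be accompanied by some control on compact sets. Such control appears, for example, in the criteria of \cite[Lemma 3.5]{JH00} and \cite[Proposition 2]{RZ21}.

\section{Discussion}

In the high-acceptance regime, geometric ergodicity of $P$ always forces a geometric drift for $Q$ outside a compact set, and this follows from one telescoping sum. Whether $Q$ is then geometrically ergodic depends also on its jumps out of that set, which the accept--reject step may conceal. Theorem \ref{thm:main}(b) controls these jumps by a local counterpart of \eqref{eq:high}. Proposition \ref{prop:counter} shows that some further hypothesis is unavoidable, though we do not claim that ours is the weakest possible.

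\appendix

\section{Proofs of Section \ref{sec:main}}
\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:harris}]
Write $\|g\|_*:=\sup_x|g(x)|/(1+W(x))$. Theorems 1.2 and 3.2 of \cite{HM11} state the following. Let $T$ be a Markov kernel with $TW\le\gamma W+b'$. Suppose that $T(x,\cdot)\ge\nu$ on $\{W\le L\}$ for some non-zero measure $\nu$ and some $L>2b'/(1-\gamma)$. Then $T$ has a unique invariant probability measure $\mu$, we have $\mu(W)<\infty$, and there are $D<\infty$ and $\theta\in(0,1)$ such that
\[
\|T^ng-\mu(g)\|_*\le D\theta^n\|g-\mu(g)\|_*
\]
for all $n\ge0$ and all $g$ with $\|g\|_*<\infty$.

Iterating the drift condition for $K$ gives $K^jW\le\gamma W+b'$ for every $j\ge1$, where $b':=b/(1-\gamma)$. Fix $L>2b'/(1-\gamma)$, take $N$ from the smallness of $\{W\le L\}$, and apply the quoted result to $T=K^N$. The measure $\mu K$ is also $T$-invariant, so $\mu K=\mu$. If $|g|\le W$ and $0\le j<N$, then $|K^jg|\le(1+b')W$ and $\mu(K^jg)=\mu(g)$. The displayed bound applied to $K^jg$ therefore gives
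\[
|K^{nN+j}g-\mu(g)|\le 2D\big(1+b'+\mu(W)\big)\theta^nW,
\]
which implies \eqref{eq:ge} with $V=W$ and $\rho=\theta^{1/N}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
We will use that $\pi(x)p(x,y)=\pi(y)p(y,x)$, that $0<q\le1$, and that
\begin{equation}
\label{eq:tail}
\int_{|y|\ge t}h(y)\,dy=\frac1{\log(e+t)},\qquad t\ge0.
\end{equation}
In particular $h$ is a probability density.

\medskip\noindent
(i) \textit{No rejections in the tails:} Since $h$ decays more slowly than any Gaussian, there is an $x_0\ge1$ such that $h(x)\ge p(y,x)$ whenever $|x|\ge x_0$ and $|y|\le1$. For $|x|\ge x_0$ and every $y$ we then have $q(y,x)\ge p(y,x)$ and $q(x,y)=p(x,y)$. Hence
\[
\pi(y)q(y,x)\ge\pi(y)p(y,x)=\pi(x)p(x,y)=\pi(x)q(x,y),
\]
and $\alpha(x,y)=1$.

\medskip\noindent
(ii) \textit{Geometric ergodicity of $P$:} Let $V(x)=1+x^2$. For $|x|\ge x_0$, part (i) gives $P(x,\cdot)=N(x/2,3/4)$, so $PV(x)=V(x)/4+3/2$. For any $x$ the density of accepted moves satisfies
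\begin{equation}
\label{eq:accepted}
\alpha(x,y)q(x,y)=\min\left\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\right\}\le\frac{\pi(y)}{\pi(x)}.
\end{equation}
Thus $PV(x)\le V(x)+2/\pi(x)$, which is bounded on $[-x_0,x_0]$. It follows that $PV\le V/4+b$ everywhere, for some $b<\infty$. The density in \eqref{eq:accepted} is positive and continuous, so it is bounded away from zero on each compact set $\{V\le L\}\times[0,1]$. The sublevel sets of $V$ are therefore small, and Proposition \ref{prop:harris} applies.

\medskip\noindent
(iii) \textit{No equilibrium for $Q$:} Suppose that $\mu$ is an invariant probability measure. Since $q>0$, it has a positive density, so $\mu(\varepsilon)>0$. Let $(X_n)$ be the chain with kernel $Q$, and set $C:=[-1,1]$ and $\tau:=\inf\{n\ge1:X_n\in C\}$. By stationarity,
\[
\mathbb{P}_\mu(X_0\in C,\ \tau>n)=\mathbb{P}_\mu(\tau>n)-\mathbb{P}_\mu(\tau>n+1).
\]
Summing over $n$ gives Kac's inequality
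\begin{equation}
\label{eq:kac}
\sum_{n\ge0}\mathbb{P}_\mu(X_0\in C,\ \tau>n)\le1.
\end{equation}

Now let $n\ge1$ and $|y|\ge2^{n+2}$. Up to time $\tau$, the chain started from $y$ is the autoregression with transition density $p$. The $j$th state of that autoregression is $2^{-j}y+Z_j$, where $Z_j$ is centred with variance $1-4^{-j}$. For $j\le n$ this state can lie in $C$ only if $|Z_j|\ge2^{n+2-j}-1\ge2^{n+1-j}$. Chebyshev's inequality therefore gives
\[
\mathbb{P}_y(\tau\le n)\le\sum_{j=1}^n4^{-(n+1-j)}\le\frac13.
\]
Conditioning on the first step, and using $q(x,y)\ge\varepsilon(x)h(y)$ together with \eqref{eq:tail}, we obtain
\[
\mathbb{P}_\mu(X_0\in C,\ \tau>n+1)\ge\frac{2\mu(\varepsilon)}{3\log(e+2^{n+2})}.
\]
The right-hand side is of order $1/n$, so its sum diverges. This contradicts \eqref{eq:kac}.
\end{proof}

\end{document}
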